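# A SHORT PROOF OF QUADRATIC CONVERGENCE OF NEWTON'S METHOD FOR THE ADDITIVE CONSTANT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** H.-D. Qi modelled the additive constant problem of multidimensional scaling as a projection onto the almost negative semidefinite matrices with constant diagonal. He proved that every generalized Hessian of the dual function is positive definite, that the dual solution is unique, and that the semismooth Newton method converges quadratically when started near that solution. We give a short, self-contained proof of all three statements. A trace identity shows that, for $n$ points, the dual function is strongly convex with modulus $2/n$ whatever the data. The second-order estimate needed for Newton's method follows from the positive homogeneity of the projection. We need no description of the generalized Jacobian, no tangent cones, no constraint nondegeneracy and no theorem on semismooth functions.

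**Key words.** Euclidean distance matrix, additive constant problem, strong monotonicity, semismooth Newton method, quadratic convergence.

**AMS subject classifications.** 49M15, 90C25, 90C22

## 1. Introduction

Observed dissimilarities are seldom Euclidean distances. The additive constant problem (ACP) asks for a common shift that makes them so, and the classical solutions are those of Lingoes [10] and Cailliez [2]. A single outlier can make their shifts large. Qi [12] therefore proposed a convex model in which the distances may also move, and he solved its dual by a Newton method. His main theoretical result is the convergence theorem for that method [12, Props. 4.1 and 4.2]. This paper gives a simpler proof of it.

**1.1. ACP and its dual.** Let $n\ge2$, and let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product and the Frobenius norm. Write $e\in\mathbb R^n$ for the vector of ones and put $J:=I-\frac1nee^T$. The almost negative semidefinite cone is
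$$\mathcal K^n_-:=\{Y\in\mathcal S^n : JYJ\preceq0\}.$$
Define $\mathcal A:\mathcal S^n\to\mathbb R^{n-1}$ by $(\mathcal A(Y))_i:=Y_{ii}-Y_{nn}$. Given $\widehat D\in\mathcal S^n$, which in applications holds the observed squared distances, the model of [12] is
$$\min\ \tfrac12\|Y-\widehat D\|^2\quad\text{s.t.}\quad Y\in\mathcal K^n_-,\quad \mathcal A(Y)=0. \tag{1}$$
With $\Pi$ denoting metric projection, its Lagrangian dual is
$$\min_{\mathbf y\in\mathbb R^{n-1}}\ \Theta(\mathbf y):=\tfrac12\|\Pi_{\mathcal K^n_-}(\widehat D+\mathcal A^*\mathbf y)\|^2-\tfrac12\|\widehat D\|^2 . \tag{2}$$
The gradient
$$F(\mathbf y):=\nabla\Theta(\mathbf y)=\mathcal A\big(\Pi_{\mathcal K^n_-}(\widehat D+\mathcal A^*\mathbf y)\big) \tag{3}$$
is Lipschitz but need not be differentiable. The semismooth Newton method for $F(\mathbf y)=0$ uses Clarke's generalized Jacobian $\partial F$:
$$\mathbf y^{\ell+1}:=\mathbf y^\ell-M_\ell^{-1}F(\mathbf y^\ell),\qquad M_\ell\in\partial F(\mathbf y^\ell). \tag{4}$$
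Qi's theorem says that every element of $\partial F(\mathbf y)$ is positive definite at every $\mathbf y$, that (2) has a unique solution, and that (4) converges quadratically from all starting points sufficiently close to that solution.

**1.2. Our approach and relevant research.** The proof in [12] follows a scheme developed for the nearest correlation matrix [13] and the nearest Euclidean distance matrix [11]. It describes $\partial\Pi_{\mathcal K^n_-}$ block by block, using a Householder transformation and a result of Sun [16], and derives a sufficient condition for positive definiteness. To verify that condition, it computes the tangent cones of $\mathcal K^n_-$ and establishes constraint nondegeneracy. Uniqueness then comes from Clarke's inverse function theorem [4]. The rate comes from the strong semismoothness of the projection onto the positive semidefinite cone [17, 3] and the convergence theorem of L. Qi and J. Sun [14].

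We replace this chain by two observations.

The first is that $\Pi_{\mathcal K^n_-}$ alters only the centered part $JXJ$ of a matrix $X$, while every $H$ in the range of $\mathcal A^*$ satisfies
$$\|JHJ\|^2=(1-2/n)\|H\|^2 .$$
A fixed share of every dual perturbation therefore passes through the projection unchanged, and $F$ is strongly monotone. The germ of this idea is in [12, Eq. (26) and Prop. 3.2], where nondegeneracy is checked on one subspace common to all the tangent cones. Hou, Tang, Toh and Wang [7] study strong convexity of duals through strong monotonicity for general affine-constrained proximal problems. We have not seen the explicit global bound for (2) stated elsewhere.

The second is that, near any given point, the nonsmooth part of $F$ is a positively homogeneous function of a smooth matrix that vanishes at that point. The argument behind Euler's identity then bounds the linearization error. The bound itself is known: it follows from the theorem of Sun and Sun [17]; see also Chen, Qi and Tseng [3] and Shapiro [15]. We prove it so that no part of the difficulty is left to a citation. The tools are also borrowed. Separating a group of eigenvalues by a contour integral is classical [8], and isolating the eigenvalues near zero is the idea behind the reduction of the semidefinite cone in Bonnans and Shapiro [1]. That homogeneity gives semismoothness at the origin is folklore. The final Newton estimate is the standard one of [9, 14].

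**1.3. Organization of the paper.** Sect. 2 collects the background. Sect. 3 turns the two observations into two estimates for $F$, and Sect. 4 deduces the theorem from them. Sect. 5 concludes.

## 2. Preliminaries

Vectors carry the Euclidean norm, and $\|\mathcal A\|$ is the operator norm of $\mathcal A$. Besides calculus and linear algebra, we use Cauchy's integral formula and the textbook facts recalled in this section.

**2.1. Projection onto $\mathcal K^n_-$.** Let $\mathcal C$ be a closed convex cone in a Euclidean space. The following facts can be found in [6, Chaps. III and IV].

- A point $Y_0\in\mathcal C$ equals $\Pi_{\mathcal C}(X)$ if and only if $\langle X-Y_0,Y-Y_0\rangle\le0$ for all $Y\in\mathcal C$.
- The map $\Pi_{\mathcal C}$ is nonexpansive and positively homogeneous.
- The function $\frac12\|\Pi_{\mathcal C}(\cdot)\|^2$ has gradient $\Pi_{\mathcal C}$. This gives (3).

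If $X=\sum_i\lambda_i\mathbf p_i\mathbf p_i^T$ is a spectral decomposition, the projection of $X$ onto the positive semidefinite cone is $X_+:=\sum_i\max\{\lambda_i,0\}\mathbf p_i\mathbf p_i^T$. In particular,
$$\|X_+-Y_+\|\le\|X-Y\|\qquad\text{and}\qquad (sX)_+=sX_+\quad(s\ge0). \tag{5}$$
The following formula is due to Gaffke and Mathar [5].

**LEMMA 2.1.** *Let $X\in\mathcal S^n$ and $B:=JXJ$. Then $JB_+J=B_+$ and $\Pi_{\mathcal K^n_-}(X)=X-B_+$.*

*Proof.* Since $Be=0$, the eigenvectors of $B$ with nonzero eigenvalues are orthogonal to $e$. Hence $JB_+J=B_+$. Thus $Y_0:=X-B_+$ satisfies $JY_0J=B-B_+\preceq0$ and lies in $\mathcal K^n_-$. For every $Y\in\mathcal K^n_-$,
$$\langle X-Y_0,Y-Y_0\rangle=\langle B_+,JYJ\rangle-\langle B_+,B-B_+\rangle=\langle B_+,JYJ\rangle\le0.\qquad\square$$

Consequently,
$$F(\mathbf y)=\mathcal A\big(\widehat D+\mathcal A^*\mathbf y-B(\mathbf y)_+\big),\qquad\text{where}\quad B(\mathbf y):=J(\widehat D+\mathcal A^*\mathbf y)J. \tag{6}$$

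**2.2. Generalized Jacobian of $F$.** By definition [4, Sect. 2.6], $\partial F(\mathbf y)$ is the convex hull of all limits of Jacobians $F'(\mathbf y^j)$, where $\mathbf y^j\to\mathbf y$ and $F$ is differentiable at each $\mathbf y^j$. This set is nonempty because a Lipschitz map is differentiable almost everywhere and has bounded Jacobians. Taking limits and then convex combinations gives the only other property we need.

**(P)** *Let $U$ be open, and let $\varphi(\mathbf y,M)$ be jointly continuous and convex in $M$. If $\varphi(\mathbf y,F'(\mathbf y))\le0$ at every $\mathbf y\in U$ where $F$ is differentiable, then $\varphi(\mathbf y,M)\le0$ for all $\mathbf y\in U$ and $M\in\partial F(\mathbf y)$.*

## 3. Two Estimates for the Dual Gradient

**3.1. Strong monotonicity.** The first estimate will give positive definiteness, existence and uniqueness.

**PROPOSITION 3.1.** *For all $\mathbf y,\mathbf h\in\mathbb R^{n-1}$,*
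$$\langle\mathbf h,F(\mathbf y+\mathbf h)-F(\mathbf y)\rangle\ \ge\ \frac2n\|\mathcal A^*\mathbf h\|^2\ \ge\ \frac2n\|\mathbf h\|^2. \tag{7}$$

*Proof.* Put
$$H:=\mathcal A^*\mathbf h=\operatorname{Diag}\Big(h_1,\dots,h_{n-1},-\sum_ih_i\Big).$$
Then $\|He\|=\|H\|\ge\|\mathbf h\|$ and $e^THe=0$. Expanding $J=I-\frac1nee^T$ gives
$$\|JHJ\|^2=\operatorname{Tr}(HJHJ)=\|H\|^2-\frac2n\|He\|^2+\frac{(e^THe)^2}{n^2}=\Big(1-\frac2n\Big)\|H\|^2. \tag{8}$$
Let $\Delta:=B(\mathbf y+\mathbf h)_+-B(\mathbf y)_+$. Lemma 2.1 gives $\Delta=J\Delta J$, and (5) gives $\|\Delta\|\le\|JHJ\|$. By (6), the Cauchy–Schwarz inequality and (8),
$$\langle\mathbf h,F(\mathbf y+\mathbf h)-F(\mathbf y)\rangle=\|H\|^2-\langle JHJ,\Delta\rangle\ge\|H\|^2-\|JHJ\|^2=\frac2n\|H\|^2.\qquad\square$$

**3.2. Linearization error.** The second estimate will give the rate.

**PROPOSITION 3.2.** *For each $\bar{\mathbf y}\in\mathbb R^{n-1}$ there are $r,C>0$ such that*
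$$\|F(\mathbf y)-F(\bar{\mathbf y})-M(\mathbf y-\bar{\mathbf y})\|\le C\|\mathbf y-\bar{\mathbf y}\|^2 \tag{9}$$
*whenever $\|\mathbf y-\bar{\mathbf y}\|<r$ and $M\in\partial F(\mathbf y)$.*

*Proof.* Choose $\epsilon\in(0,1)$ such that every nonzero eigenvalue $\lambda$ of $B(\bar{\mathbf y})$ satisfies $\epsilon<|\lambda|<1/\epsilon$. For $\mathbf y$ near $\bar{\mathbf y}$, the eigenvalues of $B(\mathbf y)=\sum_i\lambda_i\mathbf p_i\mathbf p_i^T$ avoid $\pm\epsilon$ and stay below $1/\epsilon$, by continuity. Define
$$P(\mathbf y):=\sum_{\lambda_i>\epsilon}\lambda_i\mathbf p_i\mathbf p_i^T,\qquad Z(\mathbf y):=\sum_{|\lambda_i|<\epsilon}\lambda_i\mathbf p_i\mathbf p_i^T .$$
Then $B(\mathbf y)_+=P(\mathbf y)+Z(\mathbf y)_+$ and $Z(\bar{\mathbf y})=0$. By Cauchy's formula, $P(\mathbf y)$ and $Z(\mathbf y)$ are the values of
$$\frac1{2\pi\mathrm i}\oint z\,(zI-B(\mathbf y))^{-1}\,dz$$
over the fixed circles with diameters $[\epsilon,1/\epsilon]$ and $[-\epsilon,\epsilon]$, respectively. Both are therefore $C^\infty$ near $\bar{\mathbf y}$. By (6), we have $F=G-\Psi$ there, with
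$$G(\mathbf y):=\mathcal A\big(\widehat D+\mathcal A^*\mathbf y-P(\mathbf y)\big),\qquad \Psi(\mathbf y):=\mathcal A\big(Z(\mathbf y)_+\big).$$
Write $\mathbf d:=\mathbf y-\bar{\mathbf y}$. Since $G$ and $Z$ are smooth and $Z(\bar{\mathbf y})=0$, Taylor's theorem provides $r,L>0$ such that, for $\|\mathbf d\|<r$,
$$\|G(\mathbf y)-G(\bar{\mathbf y})-G'(\mathbf y)\mathbf d\|\le L\|\mathbf d\|^2,\qquad \|Z(\mathbf y)-Z'(\mathbf y)\mathbf d\|\le L\|\mathbf d\|^2. \tag{10}$$

Suppose that $\|\mathbf d\|<r$ and that $F$, and hence $\Psi$, is differentiable at $\mathbf y$. For small $t>0$, the two properties in (5) give
$$\|\Psi(\mathbf y+t\mathbf d)-(1+t)\Psi(\mathbf y)\|\le\|\mathcal A\|\,\|Z(\mathbf y+t\mathbf d)-(1+t)Z(\mathbf y)\|.$$
Divide by $t$ and let $t\downarrow0$ to obtain
$$\|\Psi'(\mathbf y)\mathbf d-\Psi(\mathbf y)\|\le\|\mathcal A\|\,\|Z'(\mathbf y)\mathbf d-Z(\mathbf y)\|\le\|\mathcal A\|L\|\mathbf d\|^2. \tag{11}$$
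As $\Psi(\bar{\mathbf y})=0$, adding (11) to the first bound in (10) proves (9) for $M=F'(\mathbf y)$, with $C:=(1+\|\mathcal A\|)L$. Property (P) extends (9) to every $\mathbf y$ in the ball and every $M\in\partial F(\mathbf y)$. $\square$

## 4. Newton's Method

We can now prove [12, Props. 4.1 and 4.2], with an explicit constant in the first statement.

**THEOREM 4.1.** *Let $n\ge2$ and $\widehat D\in\mathcal S^n$.*

(i) *For every $\mathbf y\in\mathbb R^{n-1}$, every $M\in\partial F(\mathbf y)$ is positive definite, with*
$$\langle\mathbf h,M\mathbf h\rangle\ge\frac2n\|\mathbf h\|^2\qquad\forall\,\mathbf h\in\mathbb R^{n-1}.$$
*In particular, the iteration (4) is well defined from any starting point.*

(ii) *The dual problem (2) has exactly one solution $\mathbf y^*$, which is also the only zero of $F$.*

(iii) *There are $\rho,\kappa>0$, depending on $n$ and $\widehat D$, with the following property. If $\|\mathbf y^0-\mathbf y^*\|<\rho$, then for any choices $M_\ell\in\partial F(\mathbf y^\ell)$ the iterates (4) converge to $\mathbf y^*$ and satisfy*
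$$\|\mathbf y^{\ell+1}-\mathbf y^*\|\le\kappa\|\mathbf y^\ell-\mathbf y^*\|^2,\qquad\ell=0,1,2,\dots$$

*Proof.* (i) At a point where $F$ is differentiable, replace $\mathbf h$ by $t\mathbf h$ in (7), divide by $t^2$ and let $t\downarrow0$. This proves the inequality for $M=F'(\mathbf y)$. Property (P) gives the general case.

(ii) By (7),
$$\Theta(\mathbf y+\mathbf h)-\Theta(\mathbf y)-\langle F(\mathbf y),\mathbf h\rangle=\int_0^1\langle\mathbf h,F(\mathbf y+t\mathbf h)-F(\mathbf y)\rangle\,dt\ge\frac1n\|\mathbf h\|^2 .$$
Taking $\mathbf y=0$ shows that $\Theta$ is coercive. It therefore has a minimizer $\mathbf y^*$, and $F(\mathbf y^*)=0$. The same inequality shows that any zero of $F$ is a strict global minimizer, which gives both uniqueness claims.

(iii) Take $r$ and $C$ from Prop. 3.2 with $\bar{\mathbf y}=\mathbf y^*$. Set $\kappa:=nC/2$ and $\rho:=\min\{r,1/(2\kappa)\}$. Part (i) implies $\|\mathbf h\|\le\frac n2\|M_\ell\mathbf h\|$ for all $\mathbf h$. If $\|\mathbf y^\ell-\mathbf y^*\|<\rho$, then (4), (9) and $F(\mathbf y^*)=0$ yield
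$$\|\mathbf y^{\ell+1}-\mathbf y^*\|\le\frac n2\big\|M_\ell(\mathbf y^\ell-\mathbf y^*)-F(\mathbf y^\ell)\big\|\le\kappa\|\mathbf y^\ell-\mathbf y^*\|^2\le\frac12\|\mathbf y^\ell-\mathbf y^*\|.$$
The claim follows by induction. $\square$

The remarks below are not needed for the theorem. They record what else the same argument gives.

**(R1)** The constant $2/n$ is the best one valid for all $\widehat D\in\mathcal S^n$. For $\widehat D=I-ee^T$ we have $B(0)=J$, so $B(\mathbf y)\succeq0$ near $\mathbf y=0$. Then (6) and (8) give $\langle\mathbf h,F'(0)\mathbf h\rangle=\frac2n\|\mathcal A^*\mathbf h\|^2$, so the first inequality in (7) is sharp. When $n\ge3$, any $\mathbf h\ne0$ with $\sum_ih_i=0$ gives equality in Theorem 4.1(i) as well.

**(R2)** Implementations use matrices $M=\mathcal AV\mathcal A^*$ with $V\in\partial\Pi_{\mathcal K^n_-}(\widehat D+\mathcal A^*\mathbf y)$. These are covered without a chain rule. Since $\widehat D$ is arbitrary, (7) says that
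$$\langle H,\Pi_{\mathcal K^n_-}(X+H)-\Pi_{\mathcal K^n_-}(X)\rangle\ge\frac2n\|H\|^2$$
for all $X\in\mathcal S^n$ and $H=\mathcal A^*\mathbf h$. As in part (i), it follows that $\langle H,VH\rangle\ge\frac2n\|H\|^2$. The proof of Prop. 3.2 uses only the linearity of $\mathcal A$. With the identity of $\mathcal S^n$ in place of $\mathcal A$, it proves (9) for $\Pi_{\mathcal K^n_-}$ and $V$, and hence for $F$ and $\mathcal AV\mathcal A^*$. Parts (i) and (iii) therefore hold for these matrices too.

**(R3)** The nearest Euclidean distance matrix problem of [11] is (1) with $\mathcal A=\operatorname{diag}:\mathcal S^n\to\mathbb R^n$. In that case $H=\operatorname{Diag}(\mathbf h)$, and the expansion in (8) gives
$$\|H\|^2-\|JHJ\|^2=\frac2n\|\mathbf h\|^2-\frac{(e^T\mathbf h)^2}{n^2}\ge\frac1n\|\mathbf h\|^2 .$$
Theorem 4.1 thus holds for that problem with $1/n$ in place of $2/n$.

## 5. Conclusion

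Qi's convergence theorem follows from the trace identity (8), a smooth splitting of the spectrum, and the fact that projection onto a convex cone is nonexpansive and positively homogeneous. The derivative of the projection never has to be computed. The proof also bounds the generalized Hessians from below by $2/n$, uniformly in the point and the data. As in [12], the quadratic convergence result is local and concerns the iteration (4).
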